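# A sharp threshold for the consistency of maximum likelihood in the weighted stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic block model with gamma edge weights has an unbounded likelihood, and its maximum likelihood estimator has been shown to be consistent on a fixed compact parameter set. We determine how far this restriction can be relaxed. Suppose that edge probabilities have order $\rho_n$, with $n\rho_n\to\infty$, and that the only constraint is an upper bound $A_n$ on the shape parameters. We find a constant $c^*$ such that the estimator is consistent if $\log A_n\le(c^*-\varepsilon)n^2\rho_n$ and inconsistent if $\log A_n\ge(c^*+\varepsilon)n^2\rho_n$. The same threshold governs label recovery and variational estimation. We also obtain asymptotic normality below the threshold, and consistency when the number of classes grows.

**Keywords** Weighted stochastic block model · Unbounded likelihood · Maximum likelihood estimators · Variational estimators · Sharp threshold

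## 1 Introduction

Many networks record the strength of each interaction as well as its presence. The stochastic block model (SBM) of Holland et al. (1983) has been adapted to such data by Mariadassou et al. (2010) and Aicher et al. (2015), among others. In the weighted model (WSBM) of Ng and Murphy (2021), each edge of a directed SBM carries a gamma weight whose shape and rate depend on the classes of its endpoints.

Theorem 2 of Ng and Murphy (2021) states that the maximum likelihood estimator (MLE) of the edge parameters is consistent. It concerns dense graphs with a fixed number of classes. Because the likelihood is unbounded, it also requires a fixed compact set known to contain the truth. Their Theorem 3 treats the class proportions, but assumes a rate of convergence for the other estimators.

Finer results are available for related models. Bickel et al. (2013) prove asymptotic normality for binary graphs whose degrees grow faster than $\log n$. Brault et al. (2020) and Mariadassou and Tabouy (2020) prove it for one-parameter exponential families on compact sets. In all these settings the likelihood is bounded. Xu et al. (2020) obtain optimal clustering rates for weighted graphs, by a procedure that discretizes the weights.

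Unbounded likelihoods have been studied mainly for mixtures with independent observations, using constraints (Hathaway 1985) or penalties (Chen et al. 2016). The closest result is that of Tanaka and Takemura (2006), who prove consistency for location-scale mixtures when the scales are at least $\exp(-n^d)$, with $0<d<1$. We borrow their idea that a degenerate component must be paid for by fitting the remaining data with fewer components.

In this paper we find the exact growth rate of the parameter set at which the MLE of the WSBM breaks down. We bound the shapes from above and impose no other constraint. The results allow the degrees to diverge arbitrarily slowly, and they cover the class proportions without a rate hypothesis. In a network, giving up one class can make many pairs of classes degenerate at once. The critical constant is therefore the solution of an extremal problem on the random graph, and it changes with the sparsity.

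## 2 Model specification

This section fixes the notation and assumptions and defines the critical constant.

### 2.1 Generative model

A network on $n$ vertices with $Q$ classes is generated as follows.

- The labels $Z_1,\dots,Z_n$ are independent with law $\theta$ on $\{1,\dots,Q\}$.
- Given the labels, the ordered pairs $e=(i,j)$, $i\ne j$, are independent. If $Z_i=q$ and $Z_j=l$, the edge indicator $X_e$ is Bernoulli$(\pi_{ql})$.
- If $X_e=1$, the edge has a weight $Y_e\sim\mathrm{Ga}(\alpha_{ql},\beta_{ql})$, with shape $\alpha_{ql}$ and rate $\beta_{ql}$.

Write $\pi_{ql}=\rho s_{ql}$, where $\rho=\rho_n$ is a sparsity scale, and put $N=n^2\rho$. The estimators do not require $\rho$ to be known. Let $\eta_{ql}=(s_{ql},\alpha_{ql},\beta_{ql})$ and $\xi=(\theta,\eta)$. True values carry a star, and $z^*$ is the realized labelling. A permutation $\sigma$ acts by $(\sigma z)_i=\sigma(z_i)$, $\theta^\sigma_q=\theta_{\sigma(q)}$ and $\eta^\sigma_{ql}=\eta_{\sigma(q)\sigma(l)}$. Vectors and arrays carry the maximum norm.

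The log-weight $U_e=\log Y_e$ has density
$$g(u;\alpha,\beta)=\frac{\beta^\alpha}{\Gamma(\alpha)}e^{\alpha u-\beta e^u}=\exp\{\chi(\alpha)-\alpha\varphi(u-\nu)\},$$
where $\nu=\log(\alpha/\beta)$, $\varphi(t)=e^t-1-t$ and $\chi(\alpha)=\alpha\log\alpha-\alpha-\log\Gamma(\alpha)$. We use the standard bounds
$$\chi(\alpha)\le\tfrac12\log\alpha,\qquad \frac1{2\alpha}<\chi'(\alpha)<\frac1\alpha,\qquad \varphi(t)\ge\max\{|t|-1,\ \tfrac13\min(t^2,1)\}.\tag{1}$$
Moreover, $\chi'$ is strictly decreasing, and $\chi(\alpha)=\frac12\log\alpha+O(1)$ for $\alpha\ge1$.

For a triple $\zeta=(s,\alpha,\beta)$, let $p_\zeta(e)=1-\rho s$ if $X_e=0$, and $p_\zeta(e)=\rho s\,g(U_e;\alpha,\beta)$ otherwise. Up to a term free of the parameters, the conditional and marginal log-likelihoods are
$$\ell(z;\eta)=\sum_{i\ne j}\log p_{\eta_{z_iz_j}}(i,j),\qquad \mathcal L(\xi)=\log\sum_z\theta(z)e^{\ell(z;\eta)},$$
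where $\theta(z)=\prod_i\theta_{z_i}$. The posterior law of the labels is $\Pi_\xi(z)=\theta(z)e^{\ell(z;\eta)-\mathcal L(\xi)}$.

Let $\Xi(A)$ be the set of parameters with $\theta$ in the closed simplex, $\pi_{ql}\in[0,1]$, $\beta_{ql}>0$ and $0<\alpha_{ql}\le A$. Let $\Xi(\infty)$ be the union of these sets. The MLE $\hat\xi$ is any maximizer of $\mathcal L$ on $\Xi(A_n)$. It exists, because $g$ tends to zero at every observation as $(\alpha,\beta)$ leaves the compact subsets of $(0,A_n]\times(0,\infty)$, and $\mathcal L$ is nondecreasing in these density values.

### 2.2 Assumptions

**Assumption 1** The number $Q\ge2$ and the parameter $\xi^*$ are fixed, and all entries of $\xi^*$ are positive. Either $\rho=1$ and all $s^*_{ql}<1$ (the dense case), or $\rho\to0$ and $n\rho\to\infty$ (the sparse case).

**Assumption 2** For $q\ne q'$ there is an $l$ with $\eta^*_{ql}\ne\eta^*_{q'l}$ or $\eta^*_{lq}\ne\eta^*_{lq'}$.

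Ng and Murphy (2021) require any two classes to differ both in connectivity and in weights. Under (A2), either kind of difference is enough.

The last assumption is used only to identify the critical constant. Let $\mu_q^+=\sum_l\theta^*_ls^*_{ql}$ and $\mu_q^-=\sum_l\theta^*_ls^*_{lq}$, where $+$ means outgoing and $-$ means incoming. For a set of directions $f\subset\{+,-\}$, put $\mu(f)=\min_q\sum_{x\in f}\mu_q^x$. We use the convention $\infty\cdot0=0$.

**Assumption 3** In the sparse case, $n\rho/\log n\to\lambda\in[0,\infty]$, and $\lambda\{\mu(f)+\mu(f')\}\ne1$ for all $f,f'$.

This excludes at most nine values of $\lambda$, all finite and positive.

### 2.3 The critical constant

The *cell* $(a,b)$ of a labelling $z$ is the set of pairs $(i,j)$ with $z_i=a$ and $z_j=b$. A cell is *singular* if it contains exactly one edge. Let $d(z)$ be the number of singular cells. Each of them can add about $\frac12\log A_n$ to the log-likelihood.

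To measure the cost of a labelling, define
$$K(\zeta',\zeta)=K_0(s',s)+s'\,\mathrm{KL}\{\mathrm{Ga}(\alpha',\beta')\,\|\,\mathrm{Ga}(\alpha,\beta)\}.$$
Here $K_0$ is the Bernoulli Kullback–Leibler divergence in the dense case, and $K_0(s',s)=s'\log(s'/s)-s'+s$ in the sparse case. The triple $\zeta$ ranges over the open set $\mathcal O=(0,1)\times(0,\infty)^2$ in the dense case and $\mathcal O=(0,\infty)^3$ in the sparse case.

For a nonnegative $Q\times Q$ matrix $R$ with row sums $\theta^*$, let
$$D(R)=\sum_{a,b}D_{ab}(R),\qquad D_{ab}(R)=\inf_{\zeta\in\mathcal O}\sum_{q,l}R_{qa}R_{lb}K(\eta^*_{ql},\zeta).$$
Let $\Delta_r$ be the minimum of $D$ over such matrices with at most $r$ nonzero columns. It is the cost of using only $r$ classes, and Lemma 1 shows that $\Delta_r>0$ for $r<Q$.

**The sparse case.** Fix $r<Q$. Put $f_1=\dots=f_r=\emptyset$ and choose $f_{r+1},\dots,f_Q\subset\{+,-\}$. Call a cell $(a,b)$ *available* if $\max(a,b)>r$ and $\lambda\{\mu(f_a)+\mu(f_b)\}<1$. Define
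$$d_r=\max_{f_{r+1},\dots,f_Q}\Big\{\#\{\text{available cells}\}-\sum_{a>r}(2-|f_a|)\Big\},\qquad c^*=\min_{1\le r<Q}\frac{2\Delta_r}{d_r}.\tag{2}$$
Taking every $f_a$ empty shows that $d_r\ge(Q-1)^2-(r-1)^2\ge1$. At the two ends of the range of $\lambda$, formula (2) becomes
$$c^*=\min_{r<Q}\frac{2\Delta_r}{(Q-1)^2-(r-1)^2}\quad(\lambda=\infty),\qquad c^*=\min_{r<Q}\frac{2\Delta_r}{Q^2-r^2}\quad(\lambda=0).$$

**The dense case.** Here a single vertex has order $n$ neighbours, so singular cells constrain the large classes. A *design* consists of:

- an integer $r$ with $1\le r<Q$;
- for each $a>r$, a list $t_a$ of one or two true classes, with repetition allowed;
- a set $E$ of cells having one index at most $r$ and the other greater than $r$.

Its *size* is
$$d=(Q-r)(Q-r-1)+\#\{a:t_a\text{ has two entries}\}+|E|.$$

Let $S_q$ be a random subset of $\{r+1,\dots,Q\}\times\{+,-\}$ whose elements are included independently. It contains $(a,+)$ with probability $1-\prod_{t\in t_a}(1-\pi^*_{tq})$, and $(a,-)$ with probability $1-\prod_{t\in t_a}(1-\pi^*_{qt})$. A set $S$ *bars* a label $b\le r$ if $(a,b)\in E$ for some $(a,+)\in S$, or $(b,a)\in E$ for some $(a,-)\in S$.

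A matrix $R$ is *feasible* if $R_{qb}=\theta^*_q\,\mathbb P(B_q=b)$ for random labels $B_q\in\{1,\dots,r\}$, each coupled with $S_q$ so that $S_q$ never bars $B_q$. The feasible matrices form a compact polytope. We set
$$c^*=\min\{2D(R)/d:\ R\text{ is feasible for a design of size }d\ge1\}.\tag{3}$$

In both cases $0<c^*<\infty$. For a dense model with two classes, (3) gives $c^*=2\Delta_1$. For example, take equal proportions, a common weight law, and edge probabilities $0.8$ within classes and $0.2$ between them. Then $c^*=2\{\log2+0.8\log0.8+0.2\log0.2\}\approx0.385$.

**Definition 1** Suppose that $\liminf A_n>\max_{q,l}\alpha^*_{ql}$. The sequence $(A_n)$ is *subcritical* if $\log A_n=o(N)$, or if (A3) holds and $\limsup N^{-1}\log A_n<c^*$. It is *supercritical* if (A3) holds and $\liminf N^{-1}\log A_n>c^*$.

## 3 Asymptotic recovery of class labels

Celisse et al. (2012) and Ng and Murphy (2021) show that the posterior of the labels concentrates at the true parameter. Mariadassou and Matias (2015) obtain such results in a neighbourhood of the truth. Here the posterior is evaluated at a parameter fitted over the whole of $\Xi(A_n)$.

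Let $\mathrm{err}(z)=n^{-1}\min_\sigma\#\{i:z_i\ne\sigma(z^*_i)\}$. An *approximate maximizer* is a random $\xi_n\in\Xi(A_n)$ with $\mathcal L(\xi_n)\ge\mathcal L(\hat\xi)-o_P(N)$. We write w.h.p. for "with probability tending to one".

**Theorem 1** *Assume (A1) and (A2). Let $\xi_n$ be an approximate maximizer and let $\varepsilon>0$.*

*(a) If $(A_n)$ is subcritical, there is $\kappa>0$ such that $\Pi_{\xi_n}(\mathrm{err}>\varepsilon)\le e^{-\kappa N}$ w.h.p.*

*(b) If in addition $n\rho/\log n\to\infty$, there is $\kappa>0$ such that $\Pi_{\hat\xi}(\mathrm{err}>0)\le e^{-\kappa n\rho}$ w.h.p.*

*(c) If $(A_n)$ is supercritical, then $\Pi_{\xi_n}(\mathrm{err}<\min_q\theta^*_q-\varepsilon)\to0$ in probability.*

## 4 Maximum likelihood estimation of WSBM parameters

The following theorem is our main result.

**Theorem 2** *Assume (A1) and (A2).*

*(a) If $(A_n)$ is subcritical, then $\min_\sigma|\hat\xi^\sigma-\xi^*|\to0$ in probability. Moreover, every estimator $\xi_n=(\theta_n,\eta_n)\in\Xi(A_n)$ with $\mathcal L(\xi_n)\ge\mathcal L(\xi^*)-o_P(N)$ satisfies $\min_\sigma|\eta_n^\sigma-\eta^*|\to0$ in probability.*

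*(b) If $(A_n)$ is supercritical, then $\max_{q,l}\hat\alpha_{ql}=A_n$ w.h.p., so the MLE is inconsistent. Moreover, there is $\kappa>0$ such that every approximate maximizer has a shape exceeding $e^{\kappa N}$ w.h.p.*

Theorem 2 of Ng and Murphy (2021) follows from the second statement of (a), with $\rho=1$ and $A_n$ constant. Since $\eta$ contains $s=\pi/\rho$, part (a) gives consistency of the edge probabilities in relative error.

Below the threshold the choice of $A_n$ is immaterial, and the estimator has a description that involves no bound. The use of roots of the likelihood equations in unbounded problems is classical; see Kiefer (1978). Let $\mathcal C$ be the set of $\xi\in\Xi(\infty)$ at which $\mathcal L$ is finite and all its derivatives in $\alpha$ and $\beta$ vanish.

**Proposition 1** *Assume (A1) and (A2), and let $(A_n)$ be subcritical. Then w.h.p. $\mathcal L$ attains its maximum on $\mathcal C$, and its maximizers on $\mathcal C$ are exactly its maximizers on $\Xi(A_n)$.*

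Once the MLE has been localized, the method of Bickel et al. (2013) gives its limit law. The need to account for symmetries of $\xi^*$ in that method was pointed out by Brault et al. (2020). Let $\psi$ be the digamma function, let $\rho_\infty=\lim\rho_n$, and put
$$\mathcal I_{ql}=\begin{pmatrix}\psi'(\alpha^*_{ql})&-1/\beta^*_{ql}\\-1/\beta^*_{ql}&\alpha^*_{ql}/\beta^{*2}_{ql}\end{pmatrix}.$$

**Theorem 3** *Assume (A1), (A2) and $n\rho/\log n\to\infty$, and let $(A_n)$ be subcritical. After relabelling, $\hat\theta-\theta^*=O_P(n^{-1/2})$ and $\hat\eta-\eta^*=O_P(N^{-1/2})$.*

*If no permutation other than the identity fixes $\xi^*$, then $\sqrt n(\hat\theta-\theta^*)$ and the vectors $\sqrt N(\hat\eta_{ql}-\eta^*_{ql})$ converge jointly to independent centred normal vectors. Their covariance matrices are, respectively,*
$$\mathrm{diag}(\theta^*)-\theta^*\theta^{*\top}\qquad\text{and}\qquad\frac1{\theta^*_q\theta^*_l}\begin{pmatrix}s^*_{ql}(1-\rho_\infty s^*_{ql})&0\\0&(s^*_{ql}\mathcal I_{ql})^{-1}\end{pmatrix}.$$

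These are the covariances obtained when the labels are observed. In the dense case the rate for $\hat\eta$ is $1/n$, which implies the rate assumed in Theorem 3 of Ng and Murphy (2021).

## 5 Variational estimators

The variational method of Daudin et al. (2008) replaces the posterior by a product law $\tau=\tau_1\otimes\dots\otimes\tau_n$ and maximizes
$$\mathcal J(\tau,\xi)=\mathbb E_\tau\,\ell(z;\eta)-\mathrm{KL}(\tau\,\|\,\theta^{\otimes n}).$$
Let $(\tilde\tau,\tilde\xi)$, with $\tilde\xi\in\Xi(A_n)$, come within $o_P(N)$ of the supremum over product laws and $\Xi(A_n)$. Suppose that it satisfies the usual update $\tilde\theta=n^{-1}\sum_i\tilde\tau_i$.

**Proposition 2** *Assume (A1) and (A2). If $(A_n)$ is subcritical, then $\min_\sigma|\tilde\xi^\sigma-\xi^*|\to0$ in probability. If $(A_n)$ is supercritical, then $\max_{q,l}\tilde\alpha_{ql}\to\infty$ in probability.*

## 6 A growing number of classes

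For binary graphs, likelihood methods with a growing number of classes are studied by Choi et al. (2012) and Gaucher and Klopp (2021). Ng and Murphy (2021) leave the corresponding question open for the WSBM. In this section $Q\ge2$, $\rho\le1$ and $\xi^*$ may all depend on $n$.

**Theorem 4** *Suppose that the triples $\eta^*_{ql}$ lie in a fixed compact subset of $(0,\infty)^3$ and that $Q^2\log Q=o(n\rho)$. Suppose also that, for a fixed $\delta>0$, all $\theta^*_q\ge\delta/Q$ and*
$$\max_l\max\{|\eta^*_{ql}-\eta^*_{q'l}|,\ |\eta^*_{lq}-\eta^*_{lq'}|\}\ge\delta\qquad(q\ne q').$$
*Let $\check\xi$ be either of the following:*

*(i) the MLE on $\Xi(A_n)$, where $A_n\ge\max(1,\max\alpha^*_{ql})$ and $Q^4\log A_n=o(N)$;*

*(ii) a point where $\mathcal L(\xi)-\frac12\sum_{q,l}\log^+\alpha_{ql}$ is within $1$ of its supremum on $\Xi(\infty)$.*

*Then $\min_\sigma|\check\eta^\sigma-\eta^*|\to0$ in probability.*

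The coefficient $\frac12$ in (ii) cannot be lowered. With a smaller one, the criterion is unbounded as soon as some labelling has a singular cell.

## 7 Discussion

Consistency of the MLE in the WSBM needs only an upper bound on the shapes. That bound can grow like $\exp(cn^2\rho_n)$ for every $c<c^*$, and for no $c>c^*$. Above the threshold the fit gives up whole classes in order to isolate individual edges.

Several questions remain. We do not treat the boundary $\log A_n\sim c^*N$, and we do not identify the constant at the values of $\lambda$ excluded by (A3). The growth conditions of Theorem 4 are sufficient, and we do not claim that they are necessary. Finally, the results concern global maximizers and do not address the convergence of particular algorithms.

## Auxiliary results

We condition on the labels. Except in the proof of Theorem 4, (A1) and (A2) are in force, and we may suppose that the class proportions of $z^*$ tend to $\theta^*$. The letters $c,C,\kappa$ denote positive constants that may change from line to line, and $n$ is large.

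Put $\ell^*=\ell(z^*;\eta^*)$ and $\Lambda(z;\eta)=\ell(z;\eta)-\ell^*$. Let $p^*(e)$ be the true density of the pair $e$ at its observed value. For a set $F$ of pairs, put
$$\Lambda_F(\zeta)=\sum_{e\in F}\log\{p_\zeta(e)/p^*(e)\}.$$
A *rectangle* is a set of the form $\{(i,j)\in I\times J:i\ne j\}$. Let $R(z)_{qa}$ be $\theta^*_q$ times the fraction of true class $q$ that $z$ labels $a$. The use of such confusion matrices follows Bickel and Chen (2009) and Celisse et al. (2012).

**Lemma 1** *The infima defining $D$ are attained in a fixed compact set $\mathcal K\subset\mathcal O$. The function $D$ is continuous, and it vanishes exactly at the column permutations of $\mathrm{diag}(\theta^*)$.*

*Proof.* For a probability vector $(\omega_{ql})$, the minimizer of $\sum\omega_{ql}K(\eta^*_{ql},\zeta)$ is given by
$$s=\sum\omega_{ql}s^*_{ql},\qquad\alpha/\beta=\mathbb EY,\qquad\chi'(\alpha)=\log\mathbb EY-\mathbb E\log Y.\tag{4}$$
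Here $Y$ follows the mixture of the true gamma laws with weights proportional to $\omega_{ql}s^*_{ql}$. The last right-hand side is positive by Jensen's inequality. The minimizer is therefore a continuous function on the simplex, and we take $\mathcal K$ to be its range. Continuity of $D$ follows.

If $D(R)=0$, then $\eta^*_{ql}$ is constant on $\{(q,l):R_{qa}R_{lb}>0\}$ for each $(a,b)$. Every row of $R$ has a positive entry, so two positive entries in one column would contradict (A2). Thus $R$ is a column permutation of $\mathrm{diag}(\theta^*)$. The converse is clear. □

**Lemma 2** *Let $T_e=(1,Y_e,U_e)$ if $X_e=1$, and $T_e=0$ otherwise. The following hold w.h.p.*

*(a) Uniformly over rectangles $F$, $\sum_{e\in F}(T_e-\mathbb ET_e)=o(N)$.*

*(b) Suppose that $n\rho/\log n\to\infty$. Then $\sum_{j\ne i:\,z^*_j=l}(T_{ij}-\mathbb ET_{ij})=o(n\rho)$ uniformly in $i$ and $l$, and likewise for $T_{ji}$. Also, every set $I$ of $h$ vertices satisfies $\sum_{i\ne j\in I}|T_{ij}|\le C(\rho h^2+h\log n)$.*

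*Proof.* Both $Y_e$ and $|U_e|$ have exponential moments. Hence $\mathbb Ee^{t_0|T_e|}\le1+C\rho$ for some $t_0>0$. For a coordinate $V$ of $T_e$ and $|t|\le t_0$,
$$\log\mathbb Ee^{t(V-\mathbb EV)}\le\mathbb E(e^{tV}-1-tV)\le C\rho t^2.$$
For small $\varepsilon$, a centred sum of at most $m$ such terms therefore exceeds $\varepsilon m\rho$ in absolute value with probability at most $2e^{-c\varepsilon^2m\rho}$. Apply this with $m=n^2$ to the at most $4^n$ rectangles, and with $m=n$ to the $2nQ$ sums in (b). Let $\varepsilon\to0$ sufficiently slowly.

For the last assertion, exponential Markov bounds the failure probability for a given $I$ by $n^{-2h}$. There are at most $n^h$ sets of size $h$. □

On each true block, $\log\{p_\zeta(e)/p^*(e)\}$ is affine in $T_e$. For $\zeta$ in a compact subset of $\mathcal O$, its coefficients are bounded, its constant term is $O(\rho)$, and its mean is $-\rho\{K(\eta^*_{ql},\zeta)+o(1)\}$. If $F$ is the cell $(a,b)$ of $z$, Lemma 2(a) thus gives w.h.p.
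$$\Lambda_F(\zeta)=-N\sum_{q,l}R(z)_{qa}R(z)_{lb}K(\eta^*_{ql},\zeta)+o(N),\tag{5}$$
uniformly in $z$ and in such $\zeta$. The next lemma deals with parameters outside compact sets.

**Lemma 3** *Suppose only that the true gamma parameters lie in a fixed compact subset of $(0,\infty)^2$. Then w.h.p.*
$$|U_e|\le C_0\log n\quad\text{and}\quad|U_e-U_{e'}|\ge n^{-5}\quad\text{for all distinct edges }e,e'.\tag{6}$$
*There is a deterministic family $\mathcal G$ of at most $n^C$ nonnegative functions on $\{\text{no edge}\}\cup\mathbb R$ such that every triple $\zeta$ has a member $\bar p_\zeta\in\mathcal G$ with the following properties.*

*(a) $\int(\bar p_\zeta-p_\zeta)^+\le n^{-4}$.*

*(b) Under (6), $\prod_{e\in F}p_\zeta(e)\le\prod_{e\in F}\bar p_\zeta(e)$ for every set $F$ of pairs that does not contain exactly one edge. If $F$ contains exactly one edge, the same holds with an extra factor $n^5\max(1,\sqrt\alpha)$ on the right.*

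*Proof.* The $U_e$ have uniformly bounded densities and exponential tails. Union bounds over at most $n^2$ edges and $n^4$ pairs of edges give (6).

Put $\delta=n^{-5}$ and $\mathcal W=[-C_0\log n,C_0\log n]$. Suppose first that $\alpha\le n^{11}$. By (1), $g\le\sqrt\alpha\,e^{-\alpha\varphi}$. Hence $g\le\delta$ on $\mathcal W$ if $\alpha\le n^{-10}$ or $|\nu|\ge n^{11}$, and in these cases we put $g^\circ=0$.

On the remaining rectangle of values $(\alpha,\nu)$, the bounds (1) and $|\varphi'|\le2\varphi+1$ give
$$|\partial_\alpha g|\le2/\sqrt\alpha,\qquad|\partial_\nu g|\le\sqrt\alpha\,(2+\alpha).$$
A grid of polynomial size therefore supplies $g^\circ$ with $\sup|g-g^\circ|\le\delta$. For $\alpha>n^{11}$ we again put $g^\circ=0$.

Round $\pi=\rho s$ to a point $\pi^\circ$ of a grid in $[0,1]$ of mesh $n^{-11}$. Let $\bar p_\zeta$ equal $1-\pi^\circ+2\delta$ at "no edge", $\pi^\circ g^\circ+2\delta$ on $\mathcal W$, and zero elsewhere. Then $\bar p_\zeta\le p_\zeta+4\delta$, which gives (a). If $\alpha\le n^{11}$, then $p_\zeta\le\bar p_\zeta$ at every observation, which gives (b).

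Finally let $\alpha>n^{11}$. By (6), at most one edge has $|U_e-\nu|<\delta/2$, and $g\le\sqrt\alpha$ there. At every other edge,
$$g\le\sqrt\alpha\,e^{-\alpha\delta^2/12}\le\delta^2/\sqrt\alpha.$$
The product of $g$ over $m\ge2$ edges is therefore at most $\delta^m$. For one edge it is at most $\sqrt\alpha=n^5\sqrt\alpha\,\delta$. This proves (b). □

**Proposition 3** *W.h.p., uniformly in $z$ and $A\ge1$,*
$$\sup_{\eta:\ \max\alpha_{ab}\le A}\Lambda(z;\eta)\le-ND(R(z))+\tfrac12d(z)\log A+o(N).\tag{7}$$
*Equality holds up to a uniform $o(N)$ when $A$ is at least a fixed constant $A_0$.*

*Proof.* For a rectangle $F$ and $\bar p\in\mathcal G$, Lemma 3(a) gives
$$\mathbb E\prod_{e\in F}\frac{\bar p(e)}{p^*(e)}\le(1+n^{-4})^{n^2}\le2.$$
Since $4^nn^Ce^{-2n}\to0$, all these products are at most $e^{2n}$ w.h.p. By Lemma 3(b), for all rectangles and all triples,
$$\Lambda_F(\zeta)\le3n+\tfrac12\mathbf 1\{F\text{ contains exactly one edge}\}\log^+\alpha.\tag{8}$$

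Fix $\delta>0$. Let $F$ be the cell $(a,b)$ of $z$, and write $R=R(z)$ and $v=\sum_{q,l}R_{qa}R_{lb}$. If $v<\delta$, then $D_{ab}(R)\le C\delta$ and we use (8).

If $v\ge\delta$, the cell contains order $N$ edges. The unconstrained maximizer of $\Lambda_F$ solves the empirical version of (4). By Lemma 2(a), the empirical quantities differ by $o(1)$ from those for $\omega_{ql}=R_{qa}R_{lb}/v$. The maximizer thus lies in a fixed compact neighbourhood of $\mathcal K$, and (5) gives $\sup\Lambda_F=-ND_{ab}(R)+o(N)$. Summing over the cells and letting $\delta\to0$ proves (7).

For the reverse inequality, let $A_0\ge1$ bound the shapes in $\mathcal K$. Give each cell its minimizer from Lemma 1. By (5), this yields $-ND(R(z))+o(N)$. In each singular cell, with edge $e$, now replace $(\alpha,\beta)$ by $(A,A/Y_e)$. Each replacement adds at least $\chi(A)-\chi(A_0)=\frac12\log A-O(1)$. □

The threshold is therefore determined by
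$$c_n=\min\{2D(R(z))/d(z):\ d(z)\ge1\}.$$

**Proposition 4** *We have $c_n\ge2\Delta_{Q-1}/Q^2-o_P(1)$. Under (A3), $c_n\to c^*$ in probability.*

*Proof.* Every event used below holds w.h.p., and we argue along a sequence of outcomes on which they all hold.

For the lower bounds, take labellings $z=z_n$ with $d(z)\ge1$. Pass to a subsequence along which $R(z)\to R$ and the set of singular cells is constant. Relabel so that the nonzero columns of $R$ are $1,\dots,r$. The classes $a>r$ have $o(n)$ vertices, and we call them *small*. By Lemma 2(a), each cell with both indices at most $r$ contains order $N$ edges. Hence
$$r<Q,\qquad d(z)\le Q^2-r^2,\qquad D(R)\ge\Delta_r\ge\Delta_{Q-1}.$$
This proves the first assertion.

*Sparse case, lower bound.* It suffices to show that $d(z)\le d_r$. For $\lambda=0$ this has just been done, so let $\lambda>0$.

Call a vertex *light* in a direction if it has at most $\varepsilon n\rho$ edges in that direction, and *heavy* in that direction otherwise. For a small fixed $\varepsilon$, the following hold w.h.p.

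1. If $\lambda\{\mu(f)+\mu(f')\}>1$, no edge has its tail light in all directions of $f$ and its head light in all directions of $f'$.
2. For some constant $k$, every vertex has fewer than $k$ neighbours that are light in some direction.
3. With $\delta=\varepsilon/\{4(Q+1)\}$ and some $\delta'>0$, every set of $h\le\delta'n$ vertices spans at most $\delta hn\rho$ edges.

To verify them, note that by Chernoff's bound a vertex of class $q$ is light in direction $x$ with probability at most $\exp\{-(\mu^x_q-\varepsilon')n\rho\}$, where $\varepsilon'\to0$ as $\varepsilon\to0$. The bound persists if we ignore the edges within a bounded set of vertices. Doing so makes the events independent across those vertices and directions.

The expected number of edges violating statement 1 is thus at most
$$CN\exp\{-(\mu(f)+\mu(f')-4\varepsilon')n\rho\}=o(1).$$
Statement 2 fails with probability at most $n(Cn\rho\,e^{-cn\rho})^k$, which tends to zero for large $k$. By the binomial tail bound, statement 3 fails with probability at most
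$$\sum_{1\le h\le\delta'n}\Big(\frac{en}h\Big)^h\Big(\frac{Ch}{\delta n}\Big)^{\delta hn\rho}\le\sum_{h\ge1}\big(C'2^{-\delta n\rho}\big)^h=o(1),$$
provided that $C\delta'/\delta\le1/2$.

Let $h_a^+$ and $h_a^-$ count the vertices of class $a$ that are heavy in the two directions. For a small class incident to at least one edge, put $f_a=\{x:h_a^x=0\}$. For every other class put $f_a=\emptyset$. By statement 1 and (A3), every cell that involves a small class and contains an edge is available. In particular, all singular cells are available.

We now assign an available nonsingular cell to each $a>r$ and each direction $x\notin f_a$. If class $a$ is incident to no edge, we use $(a,1)$ and $(1,a)$.

Otherwise consider $x=+$, so that $h=h_a^+\ge1$. By statement 2, these $h$ vertices send at least $\varepsilon hn\rho/2$ edges to vertices heavy in direction $-$. The classes $b$ with $h_b^-\le h$ contain at most $Qh$ such vertices. By statement 3, they receive at most $\varepsilon hn\rho/4$ of these edges. Hence some cell $(a,b)$ with $h_b^->h_a^+$ contains at least two edges, and we assign it to $(a,+)$. In the same way, $(a,-)$ is assigned a cell $(b,a)$ with at least two edges and $h_b^+>h_a^-$.

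The strict inequalities prevent a cell from being assigned twice. Therefore
$$d(z)\le\#\{\text{available cells}\}-\sum_{a>r}(2-|f_a|)\le d_r.$$

*Sparse case, upper bound.* Fix $r$ and sets $f_a$ attaining $d_r$. From the available cells discard $(a,1)$ when $+\notin f_a$, and $(1,a)$ when $-\notin f_a$. At least $d_r$ cells are retained.

For each retained cell $(a,b)$, reserve two sets of $\lfloor cn\rfloor$ vertices, inside true classes attaining $\mu(f_a)$ and $\mu(f_b)$ respectively. Take all reserved sets disjoint. An edge $(i,j)$ from the first set to the second is a *candidate* if $X_{ji}=0$, vertex $i$ has no other edge in the directions $f_a$, and vertex $j$ has no other edge in the directions $f_b$.

A given pair is a candidate with probability of order $\rho xy$, where $x=n^{-\lambda\mu(f_a)+o(1)}$ and $y=n^{-\lambda\mu(f_b)+o(1)}$ are the probabilities of the conditions at $i$ and at $j$. Availability gives $nxy\to\infty$. The number $M$ of candidates thus has mean of order $Nxy\to\infty$.

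The events for two vertex-disjoint pairs share a bounded number of edge indicators, all required to be zero. Their joint probability is therefore $1+O(\rho)$ times the product of their probabilities. Distinct pairs with a common endpoint contribute
$$O\{n^3\rho^2xy(x+y)\}=o\{(\mathbb EM)^2\}$$
to $\mathbb EM^2$. Hence $M/\mathbb EM\to1$ in probability.

For two retained cells with counts $M$ and $M'$, the expected number of pairs of candidates joined by an edge is $O(\rho)\,\mathbb EM\,\mathbb EM'$. By Markov's inequality, we can w.h.p. choose one candidate for each retained cell so that there are no further edges among their endpoints.

Start from a labelling with values in $\{1,\dots,r\}$ and $D(R(z))\to\Delta_r$. Give the endpoints of the edge chosen for $(a,b)$ the labels $a$ and $b$. Give label $1$ to all other neighbours of the chosen endpoints. The maximum degree is $o(n)$ w.h.p. by Hoeffding's inequality, so $R(z)$ changes by $o(1)$.

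An unchosen edge at a vertex labelled $a>r$ has a direction outside $f_a$, and its other end is labelled $1$. It therefore lies in no retained cell. All retained cells are singular, and $c_n\le2\Delta_r/d_r+o(1)$.

*Dense case, lower bound.* We use the following consequence of Hoeffding's inequality and a union bound. Uniformly over sets $V$ of at most $2Q$ vertices, each pattern of edges to and from $V$ occurs in each true class with its expected frequency, up to $o(1)$. These expected frequencies are bounded away from zero.

For each small class $a$, let $V_a$ consist of two of its vertices, or of its only vertex. If the class is empty, let $V_a$ be any one vertex not otherwise chosen. Let $t_a$ list the true classes in $V_a$. Let $E$ be the set of singular cells between a small class and a class $b\le r$. This design has size $d\ge d(z)$, since a singular diagonal cell needs two vertices.

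For $j\notin\bigcup V_a$, let $S(j)$ contain $(a,+)$ if $j$ receives an edge from $V_a$, and $(a,-)$ if it sends one to $V_a$. Pass to a subsequence along which the design is constant and the empirical law of $(S(j),z_j)$ converges in each true class $q$. The first marginal of the limit is the law of $S_q$.

A vertex whose label is barred contributes an edge to a cell of $E$, so there are at most $|E|$ such vertices. Thus $R$ is feasible, and $2D(R)/d(z)\ge2D(R)/d\ge c^*$.

*Dense case, upper bound.* Take a design and a matrix $R$ attaining (3). Choose disjoint sets $V_a$ with true classes $t_a$, with exactly one edge from $V_a$ to $V_{a'}$ for all $a\ne a'$, and exactly one edge inside each $V_a$ of size two. Such sets exist w.h.p., since there are order $n$ disjoint independent trials with a fixed positive success probability.

Label $V_a$ by $a$. Split the other vertices of class $q$ with $S(j)=S$ according to the conditional law of $B_q$ given $S_q=S$, rounding without using barred labels. The cells of $E$ then contain no edge.

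For each $(a,b)\in E$ with $b\le r$, move into class $b$ a new vertex whose only edge with $\bigcup V_{a'}$ is a single edge from $V_a$. Treat the cells $(b,a)\in E$ in the same way, with the direction reversed. Now $d(z)\ge d$ and $R(z)\to R$, so $c_n\le c^*+o(1)$. □

**Proposition 5** *Let $(A_n)$ be subcritical. For every $\varepsilon>0$ there is $\kappa>0$ such that the following holds w.h.p. If all shapes of $\eta$ are at most $A_n$ and $\Lambda(z;\eta)\ge-\kappa N$, then for some $\sigma$,*
$$\#\{i:z_i\ne\sigma(z^*_i)\}\le\varepsilon n\qquad\text{and}\qquad|\eta^\sigma-\eta^*|\le\varepsilon.\tag{9}$$

*Proof.* By Proposition 4, $\log^+A_n\le(1-\gamma)Nc_n$ w.h.p. for some $\gamma\in(0,1)$. Then (7) gives
$$\Lambda(z;\eta)\le-\gamma ND(R(z))+o(N).\tag{10}$$
Fix $\varepsilon'\in(0,\varepsilon)$. By Lemma 1 and compactness, a small enough $\kappa$ forces $z$ to differ from some $\sigma z^*$ in at most $\varepsilon'n$ places. Relabel so that $\sigma$ is the identity.

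We may suppose that $\varepsilon$ is small enough for the ball $|\eta'-\eta^*|\le\varepsilon$ to lie in $\mathcal O^{Q\times Q}$. On this ball, (5) gives
$$N^{-1}\Lambda(z;\eta')=-\sum_{q,l}\theta^*_q\theta^*_lK(\eta^*_{ql},\eta'_{ql})+O(\varepsilon')+o(1).$$
The sum vanishes at the centre and is at least some $3\kappa_1>0$ on the boundary. For small $\varepsilon'$, the function $\Lambda(z;\cdot)$ is thus at least $-\kappa_1N$ at the centre and at most $-2\kappa_1N$ on the boundary.

This function is concave, since $(\alpha,-\beta)$ are natural parameters and the Bernoulli log-likelihood is concave in $s$. It is therefore at most $-2\kappa_1N$ outside the ball. Taking $\kappa\le\kappa_1$ completes the proof. □

**Lemma 4** *W.h.p., every $\xi\in\mathcal C$ with $\mathcal L(\xi)\ge\mathcal L(\xi^*)$ belongs to $\Xi(e^n)$.*

*Proof.* We have $\mathcal L(\xi^*)\ge\ell^*-Cn$ and $\mathbb E|\ell^*|\le Cn^2$. So we may assume that $\mathcal L(\xi)\ge-n^3$, and also that (6) holds.

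Number the cells whose shapes exceed $e^n$ so that $\alpha_1\ge\alpha_2\ge\cdots$. Let $W_j$ be the expected number of edges in cell $j$ under $\Pi_\xi$. We show by induction that
$$W_j\le\exp(-2^{-j}\sqrt{\alpha_j}).\tag{11}$$

Let $w_e$ be the posterior probability that the edge $e$ lies in cell $j$. The likelihood equations for this cell are
$$\sum_ew_e\varphi'(U_e-\nu_j)=0,\qquad W_j\chi'(\alpha_j)=\sum_ew_e\varphi(U_e-\nu_j).$$
By the first equation, $\nu_j$ minimizes the convex function $\nu\mapsto\sum_ew_e\varphi(U_e-\nu)$. Let $e_0$ be an edge whose log-weight is nearest to $\nu_j$. Then (1) and (6) give
$$\frac{W_j}{2\alpha_j}\le\sum_ew_e\varphi(U_e-U_{e_0})\le n^C\max_{e\ne e_0}w_e.\tag{12}$$

Every $e\ne e_0$ has $|U_e-\nu_j|\ge n^{-5}/2$. A labelling that puts $e$ in cell $j$, and no edge in cells $1,\dots,j-1$, therefore has
$$\ell(z;\eta)\le\tfrac12n^2\log\alpha_j-\alpha_jn^{-10}/12.$$
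Since $\alpha_j>e^n$, the total posterior probability of these labellings is at most $e^{-\sqrt{\alpha_j}}$. By the induction hypothesis,
$$w_e\le e^{-\sqrt{\alpha_j}}+\sum_{i<j}W_i\le j\exp(-2^{1-j}\sqrt{\alpha_j}).$$
Substituting in (12) and using $j\le Q^2$ proves (11).

The sequence $e^n$ is subcritical. Take $\kappa$ from Proposition 5 for this sequence and a small $\varepsilon$. The posterior probability of $\Lambda(z;\eta)<-\kappa N$ is at most $e^{Cn-\kappa N}$. Together with (11), this yields a labelling $z$ with $\Lambda(z;\eta)\ge-\kappa N$ and no edge in any numbered cell.

Replacing the shapes of those cells by $1$ leaves $\Lambda(z;\eta)$ unchanged. Proposition 5 then gives $\mathrm{err}(z)\le\varepsilon$, so every cell of $z$ contains edges by Lemma 2(a). Hence there are no numbered cells. □

**Lemma 5** *If $n\rho/\log n\to\infty$, there are $\varepsilon,\kappa>0$ such that the following holds w.h.p. If $|\eta-\eta^*|\le\varepsilon$ and $z$ differs from $z^*$ in $h\le\varepsilon n$ places, then*
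$$\ell(z;\eta)-\ell(z^*;\eta)\le-\kappa hn\rho.$$

*Proof.* Let $I$ be the set of these $h$ vertices. For $i\in I$, let $G_i$ be the change in $\ell(z^*;\eta)$ when only the label of $i$ is changed, from $q=z^*_i$ to $a=z_i$. Lemma 2(b) gives, uniformly,
$$\frac{G_i}{n\rho}=-\sum_l\theta^*_l\{K(\eta^*_{ql},\eta^*_{al})+K(\eta^*_{lq},\eta^*_{la})\}+O(\varepsilon)+o(1).$$
By (A2), this is at most $-2\kappa$ for some $\kappa>0$ and all small $\varepsilon$.

The difference between $\ell(z;\eta)-\ell(z^*;\eta)$ and $\sum_{i\in I}G_i$ involves only pairs inside $I$. By Lemma 2(b), its absolute value is at most
$$C\sum_{i\ne j\in I}(\rho+|T_{ij}|)\le C'(\rho h^2+h\log n)\le C'\{\varepsilon+o(1)\}hn\rho.$$
For small $\varepsilon$ this is at most $\kappa hn\rho$. □

## Proofs

### Proof of Theorems 1 and 2

*The subcritical case.* Fix $\varepsilon>0$ and take $\kappa$ from Proposition 5. Suppose that $\mathcal L(\xi_n)\ge\mathcal L(\xi^*)-o_P(N)$. Since $\mathcal L(\xi^*)\ge\ell^*-Cn$, we have $\mathcal L(\xi_n)\ge\ell^*-\kappa N/2$ w.h.p. Consequently
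$$\Pi_{\xi_n}\{z:\Lambda(z;\eta_n)<-\kappa N\}\le e^{-\kappa N/2}.\tag{13}$$
Every other labelling satisfies (9). This proves Theorem 1(a) and the second statement of Theorem 2(a).

We turn to $\hat\theta$. Let $\mathcal B_\sigma$ be the set of labellings that differ from $\sigma z^*$ in at most $\varepsilon n$ places. By (13), some $\sigma$ satisfies both $|\hat\eta^\sigma-\eta^*|\le\varepsilon$ and $\Pi_{\hat\xi}(\mathcal B_\sigma)\ge1/(2Q!)$. Relabel so that $\sigma$ is the identity. Maximality of $\hat\xi$ gives
$$1\ge e^{\mathcal L(\theta^*,\hat\eta)-\mathcal L(\hat\xi)}\ge\sum_{z\in\mathcal B_{\rm id}:\ \hat\theta(z)>0}\Pi_{\hat\xi}(z)\frac{\theta^*(z)}{\hat\theta(z)}.$$
Hence some $z\in\mathcal B_{\rm id}$ has $\theta^*(z)/\hat\theta(z)\le2Q!$. Its vector $v$ of class proportions satisfies $|v-\theta^*|\le\varepsilon+o(1)$ and
$$\mathrm{KL}(v\,\|\,\hat\theta)\le\mathrm{KL}(v\,\|\,\theta^*)+n^{-1}\log(2Q!)\le C\varepsilon^2+o(1).$$
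Pinsker's inequality gives $|\hat\theta-\theta^*|\le C\varepsilon+o(1)$. This completes Theorem 2(a).

For Theorem 1(b), take $\varepsilon$ from Lemma 5. We now know that $\min_q\hat\theta_q\ge c$ w.h.p. For each $\sigma$ with $|\hat\eta^\sigma-\eta^*|\le\varepsilon$, that lemma gives
$$\Pi_{\hat\xi}(\mathcal B_\sigma\setminus\{\sigma z^*\})\le\sum_{h\ge1}\big(c^{-1}nQe^{-\kappa n\rho}\big)^h\le e^{-\kappa n\rho/2}.$$
Summing over $\sigma$ and adding (13) proves the claim.

*The supercritical case.* Let $z$ attain $c_n$. By Propositions 3 and 4, there is $\kappa>0$ such that w.h.p.
$$\sup_{\eta:\ \max\alpha_{ab}\le A_n}\Lambda(z;\eta)\ge\tfrac12d(z)(\log A_n-Nc_n)-o(N)\ge3\kappa N.$$
Taking $\theta$ uniform gives $\mathcal L(\hat\xi)\ge\ell^*+3\kappa N-n\log Q$. Every approximate maximizer therefore has $\mathcal L(\xi_n)\ge\ell^*+2\kappa N$ w.h.p.

By (7), the labellings with $d(z)=0$ have total posterior probability at most $e^{-\kappa N}$. By Lemma 2(a), every other labelling has a class of $o(n)$ vertices, uniformly. Such a labelling has $\mathrm{err}(z)\ge\min_q\theta^*_q-o(1)$. This proves Theorem 1(c).

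Let $A$ be the maximum of $1$ and the shapes of $\xi_n$. Since $\mathcal L(\xi_n)\le\max_z\ell(z;\eta_n)$, inequality (7) gives
$$2\kappa N\le\tfrac12Q^2\log A+o(N).$$
Hence $A>e^{\kappa N/Q^2}$, which is the second statement of Theorem 2(b).

Finally, if all shapes of $\hat\xi$ were below $A_n$, then $\hat\xi$ would lie in $\mathcal C$. Lemma 4 would bound its shapes by $e^n<e^{\kappa N/Q^2}$, a contradiction. □

### Proof of Proposition 1

Let $\xi\in\mathcal C$ satisfy $\mathcal L(\xi)\ge\mathcal L(\xi^*)$. By Lemma 4, $\xi\in\Xi(e^n)$. Some $z$ has $\Lambda(z;\eta)\ge-Cn$, so Proposition 5 places $\eta$ within $\varepsilon$ of a relabelling of $\eta^*$. For small $\varepsilon$, it follows that $\xi\in\Xi(A_n)$.

Conversely, Proposition 5 shows that every maximizer on $\Xi(A_n)$ has all its shapes strictly below $A_n$. It therefore lies in $\mathcal C$, and its log-likelihood is at least $\mathcal L(\xi^*)$. The two sets of maximizers thus coincide. □

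### Proof of Theorem 3

Let $\mathcal L_c(\xi)=\log\theta(z^*)+\ell(z^*;\eta)$, and let $\bar\xi$ be its maximizer. Its components are the usual multinomial, Bernoulli and gamma MLEs. The central limit theorem, applied successively to $Z$, to $X$ given $Z$, and to $Y$ given $(X,Z)$, shows that $\bar\xi$ has the stated limit law. In particular, $\bar\xi\in\Xi(A_n)$ w.h.p.

The function $\mathcal L_c$ is concave. Its Hessian shows that w.h.p., on a fixed neighbourhood of $\xi^*$,
$$\mathcal L_c(\bar\xi)-\mathcal L_c(\xi)\ge c\,(n|\theta-\bar\theta|^2+N|\eta-\bar\eta|^2).\tag{14}$$
By concavity, the left side is at least a constant times $n$ outside any fixed neighbourhood of $\xi^*$.

Theorem 1(b) gives
$$e^{\mathcal L_c(\bar\xi)}\le e^{\mathcal L(\bar\xi)}\le e^{\mathcal L(\hat\xi)}=\{1+o_P(1)\}\sum_\sigma e^{\mathcal L_c(\hat\xi^\sigma)}.$$
Relabel so that the identity gives the largest term. Then $\mathcal L_c(\bar\xi)-\mathcal L_c(\hat\xi)\le\log Q!+o_P(1)$, and (14) gives the rates.

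If no other permutation fixes $\xi^*$, the other points $\hat\xi^\sigma$ stay a fixed distance from $\xi^*$. Their terms are then at most $e^{\mathcal L_c(\bar\xi)-cn}$. Hence $\mathcal L_c(\bar\xi)-\mathcal L_c(\hat\xi)=o_P(1)$. By (14), $\sqrt n(\hat\theta-\bar\theta)$ and $\sqrt N(\hat\eta-\bar\eta)$ tend to zero in probability. □

### Proof of Proposition 2

Jensen's inequality gives $\mathcal J(\tau,\xi)\le\mathcal L(\xi)$. Point masses are product laws, so $\sup_\tau\mathcal J(\tau,\xi)\ge\mathcal L(\xi)-n\log Q$. Thus $\tilde\xi$ is an approximate maximizer, and Theorem 2(b) settles the supercritical case.

In the subcritical case, $\mathbb E_{\tilde\tau}\Lambda(z;\tilde\eta)\ge-o_P(N)$, while $\max_z\Lambda(z;\tilde\eta)\le o(N)$ by (10). Markov's inequality gives $\tilde\tau\{\Lambda(z;\tilde\eta)<-\kappa N\}\to0$ in probability. By Chebyshev's inequality, the class proportions of $z$ are within $\varepsilon$ of $\tilde\theta$ with $\tilde\tau$-probability tending to one.

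Choose $z$ with $\Lambda(z;\tilde\eta)\ge-\kappa N$ and with such proportions. Proposition 5 gives a permutation $\sigma$ with $|\tilde\eta^\sigma-\eta^*|\le\varepsilon$ and $|\tilde\theta^\sigma-\theta^*|\le2\varepsilon+o(1)$. □

### Proof of Theorem 4

We use the square-root likelihood ratio argument familiar from sieve estimation (Wong and Shen 1995). Put
$$H^2(\zeta,\zeta')=\int(\sqrt{p_\zeta}-\sqrt{p_{\zeta'}})^2,\qquad\mathcal H(z;\eta)=\sum_{i\ne j}H^2(\eta^*_{z^*_iz^*_j},\eta_{z_iz_j}).$$

Consider the products $\prod_{i\ne j}\{\bar p_{z_iz_j}(i,j)/p^*(i,j)\}^{1/2}$, indexed by labellings $z$ and arrays $(\bar p_{ab})\in\mathcal G^{Q\times Q}$. By Markov's inequality, w.h.p. each is at most $nQ^n|\mathcal G|^{Q^2}$ times its expectation.

For the array associated with $\eta$, Lemma 3(a) and the Cauchy–Schwarz inequality bound the expectation of each factor by $1-\frac12H^2+n^{-2}$. The expectation of the product is thus at most $\exp\{1-\frac12\mathcal H(z;\eta)\}$. By Lemma 3(b), w.h.p. for all $z$ and $\eta$,
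$$\Lambda(z;\eta)\le-\mathcal H(z;\eta)+2n\log Q+CQ^2\log n+\tfrac12\sum_{a,b}\log^+\alpha_{ab}.\tag{15}$$
In particular, the supremum in (ii) is finite.

The parameter with uniform $\theta$ and $\eta=\eta^*$ has log-likelihood at least $\ell^*-n\log Q$ and penalty $O(Q^2)$. Let $z$ maximize $\ell(\cdot\,;\check\eta)$. Comparing $\check\xi$ with that parameter and using (15), we obtain
$$\mathcal H(z;\check\eta)\le3n\log Q+CQ^2\log n+\tfrac12Q^2\log A_n,$$
where the last term is absent in case (ii). Since $2\le Q\le\sqrt n$, we have $Q^2\log n\le2n\log Q$. The growth conditions therefore give
$$\mathcal H(z;\check\eta)+2n=o(N/Q^2).\tag{16}$$
The term $2n$ allows us to include the pairs $i=j$ in the sum defining $\mathcal H$.

We need two further facts. First, every true class has at least $\delta n/(2Q)$ vertices w.h.p., by Chernoff's bound. Second,
$$\rho^{-1}H^2(\zeta',\zeta)\ge(\sqrt s-\sqrt{s'})^2+\sqrt{ss'}\int(\sqrt g-\sqrt{g'})^2,$$
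where $g$ and $g'$ are the two log-weight densities. Convergence of gamma laws to a gamma law implies convergence of their parameters. So $H^2(\zeta',\zeta)=o(\rho)$ implies $|\zeta-\zeta'|\to0$, uniformly for $\zeta'$ in a compact set.

Draw one vertex uniformly from each true class $q$, independently, and let $\sigma(q)$ be its label under $z$. Let $\sigma'$ be an independent copy of this random map. By (16), the expectation over these draws satisfies
$$\mathbb E\sum_{q,l}H^2(\eta^*_{ql},\check\eta_{\sigma(q)\sigma'(l)})=o(\rho).$$
With probability $1-o(1)$, both $\check\eta_{\sigma(q)\sigma'(l)}$ and $\check\eta_{\sigma'(q)\sigma(l)}$ are therefore within $\delta/3$ of $\eta^*_{ql}$ for all $q,l$. On this event the separation condition forces $\sigma$ to be a permutation.

Replacing $\sigma(q)$ by $\sigma'(q)$ for a single $q$ gives a map with the same law. Both maps can be permutations only if $\sigma(q)=\sigma'(q)$. Hence $\mathbb P\{\sigma(q)=\sigma'(q)\}\to1$ uniformly in $q$. It follows that some label $\sigma_0(q)$ is carried by at least half of true class $q$.

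Restricting the sum in (16) to the vertices that carry these labels gives
$$\sum_{q,l}H^2(\eta^*_{ql},\check\eta_{\sigma_0(q)\sigma_0(l)})\le\Big(\frac{4Q}{\delta n}\Big)^2\{\mathcal H(z;\check\eta)+2n\}=o(\rho).$$
Thus $\max_{q,l}|\check\eta_{\sigma_0(q)\sigma_0(l)}-\eta^*_{ql}|\to0$, and the separation condition shows that $\sigma_0$ is a permutation. □
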